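# Safe Online Convex Optimization with One- and Two-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization under an unknown convex constraint that must hold at every played point. The player sees only the cost and constraint values at the $k$ points that she plays in each round. Hutchinson and Alizadeh (2024a) obtained $\mathcal O(d\sqrt T)$ regret in dimension $d$ with $k=d+1$ points and a smooth, strongly convex constraint, and asked whether one or two points suffice. We show that they do, with no violation, for any Lipschitz convex constraint. For every $k\ge2$, our algorithm has expected regret $\mathcal O(\sqrt{dT/\min(k,d)})$ plus a term that is polylogarithmic in $T$. The leading term does not depend on the constraint, and we prove that it is optimal. For $k=1$, a variant has expected regret $\tilde{\mathcal O}(d^3\sqrt T)$.

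## 1 Introduction

In online convex optimization (OCO), a player repeatedly commits to an action, pays a convex cost selected by an adversary, and is compared with the best fixed action (Zinkevich, 2003). When the actions are applied to a physical system, the safe operating region is often unknown, and measurements can be taken only where the system is operated. The player must then learn the region without ever leaving it.

Hutchinson and Alizadeh (2024a) modeled this as OCO with multi-point, zero-order feedback on both the costs and the constraint. Their algorithm, MP-ROGD, plays $d+1$ points per round and has $\mathcal O(d\sqrt T)$ regret with no violation. It requires smooth costs and a smooth, strongly convex constraint. They left one- and two-point feedback open, and suggested that a weaker notion of safety might be needed there.

We resolve both cases without weakening safety, and without smoothness or strong convexity. Let $D$ be the diameter of the action set, $G$ the Lipschitz constant of the costs, and $\chi$ the condition number of the constraint defined in Section 2.3.

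- For every $k\ge2$, our algorithm, Certify-or-Cut Descent (CCD), has expected regret at most
$$3DG\sqrt{(1+6d/k)\,T}+\mathcal O\big(DG\,\chi d^2\lceil d/k\rceil\log^2(\chi T)\big).$$
In the exact setting of MP-ROGD, the bound holds surely, with leading term $2DG\sqrt T$ (Theorem 1).
- The leading term is optimal up to an absolute constant, even for a player who knows the constraint. A term linear in $\chi$ is also unavoidable (Theorem 2).
- For $k=1$ and bounded costs fixed in advance, a variant of CCD has expected regret $\mathcal O(d^3(\sqrt T+\chi\log T)\log(\chi T))$ (Theorem 3).

CCD spends some rounds certifying that a small ellipsoid is feasible, and then learns inside it with a deliberately large step size. The large step earns negative regret whenever the iterate reaches the edge of the ellipsoid, and this pays for the next certification.

### 1.1 Related Work

The closest work is Hutchinson and Alizadeh (2024a), which builds on their first-order method (2024b). We take from these papers the setting and the use of optimistic and pessimistic action sets. Hutchinson and Alizadeh (2025) later obtained $\mathcal O(\sqrt T)$ regret and no violation for nonsmooth constraints, and Zhang (2026) refined that analysis. Their method needs cost gradients and constraint subgradients, and the conditioning of the constraint multiplies $\sqrt T$ in its no-violation bound.

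A second line of work allows noisy constraint values, which we do not. For linear constraints and fully observed costs, Chaudhary and Kalathil (2022) proved $\tilde{\mathcal O}(T^{2/3})$ regret, and Hutchinson, Chen and Alizadeh (2024) improved this to $\tilde{\mathcal O}(d\sqrt T)$ with a phased algorithm. Sridharan and Yoo (2025) give bounds in terms of complexity measures of the constraint class. Safe zero-order optimization (Usmanova et al., 2020) treats a fixed cost. We borrow from it the rule of limiting each step by the observed slack.

Projection-free OCO also accesses the feasible set through oracles. With a separation oracle, Mhammedi (2024) obtained a leading term $\tilde{\mathcal O}(\sqrt{dT})$ that is free of the conditioning of the set. There, gradients are observed and the oracle may be queried at infeasible points. Our cuts combine finite differences at a random point (Lee, Sidford and Vempala, 2018) with cutting near a centroid (Bertsimas and Vempala, 2004). Our potential is that of continuous exponential weights (see van der Hoeven et al., 2018).

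For known constraints, Flaxman et al. (2005) studied one-point feedback and Agarwal et al. (2010) introduced multi-point feedback. The two-point rate $\sqrt{dT}$ is due to Duchi et al. (2015) and Shamir (2017), whose estimator we use. For one point, work including Bubeck et al. (2017), Lattimore (2020) and Fokkema et al. (2024) led to the $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ bound of Bakhtiari et al. (2026). Section 5 draws on ideas from that literature: exploring near the mean of exponential weights, estimating curvature, and paying for estimation errors with negative regret.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ and $\mathbb S$ for its unit ball and sphere, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The notation $\mathcal O$ hides absolute constants in formal statements, and $\tilde{\mathcal O}$ also hides logarithms. The expectation $\mathbb E_t$ is over the player's draws in round $t$.

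A differentiable convex function $f$ is *$L$-smooth* if $f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|^2$ on its domain. A random vector is *log-concave* if its density is proportional to $e^{-\Psi}$ on a convex set, with $\Psi$ convex. It is *isotropic* if it has mean zero and covariance $I$.

### 2.2 Problem Setup

The player knows a horizon $T\ge2$ and a closed convex set $\mathcal X\subseteq\mathbb R^d$. The constraint $g:\mathcal X\to\mathbb R$ and the costs $f_t:\mathcal X\to\mathbb R$ are convex and unknown. In round $t$ she plays $x_{t,1},\dots,x_{t,k}$ simultaneously, and then sees $f_t$ and $g$ at those points. All of them must lie in $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. Her regret is
$$R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(x_{t,i})-\sum_{t=1}^Tf_t(x_*),\qquad x_*\in\arg\min_{x\in\mathcal Y}\sum_{t=1}^Tf_t(x).$$

An *oblivious* adversary fixes all costs in advance. An *adaptive* adversary chooses $f_t$ using the earlier rounds. A *fully adaptive* adversary, which MP-ROGD allows, also sees the actions of round $t$.

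No algorithm can handle a fully adaptive adversary when $k\le d$ (cf. Agarwal et al., 2010). The actions of a round then lie in a hyperplane. The adversary can take $f_t$ to be the signed distance to that hyperplane, oriented to be nonpositive at a hidden uniformly random point of $\mathcal Y$. The player sees only zero costs, so her actions are independent of the hidden point and her expected regret is linear.

### 2.3 Assumptions

The constants below are known to the player.

**Assumption 1 (Lipschitz costs).** Each $f_t$ is $G$-Lipschitz on $\mathcal X$.

**Assumption 2 (Bounded action set).** The diameter of $\mathcal X$ is at most $D$.

**Assumption 3 (Lipschitz constraint).** The function $g$ is $H$-Lipschitz on $\mathcal X$.

**Assumption 4 (Initial feasible point).** For some $\epsilon,r>0$, we have $g(0)\le-\epsilon$ and $r\mathbb B\subseteq\mathcal Y$.

We set $\chi=HD/\epsilon$, increasing $H$ if necessary so that $\chi\ge1$. Several constraints are covered by taking their maximum. The assumptions give $r\le D/2$ and, for every $a\in[0,1]$,
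$$\mathcal X/\chi\subseteq\mathcal Y,\qquad (1-a)\mathcal Y+ar\mathbb B\subseteq\mathcal Y,\qquad g\le-a\epsilon\ \text{ on }(1-a)\mathcal Y.\tag{1}$$

The setting of Hutchinson and Alizadeh (2024a) is a special case. Convexity and $r\mathbb B\subseteq\mathcal Y$ give $\|\nabla g(0)\|\le|g(0)|/r$, so an $L$-smooth constraint satisfies Assumption 3 with $H=|g(0)|/r+LD$. Our algorithm plays the origin in its first round whatever its parameters are. It may therefore use this $H$ and replace $\epsilon$ by $|g(0)|$, which gives $\chi\le D/r+LD^2/\epsilon$.

Assumptions 1–4 are in force throughout.

## 3 Proposed Algorithm

CCD (Algorithm 1) handles $k\ge2$ and runs in phases. Each phase begins with *test rounds*, which use only the constraint feedback. If the test passes, the phase continues with a set $\mathcal L_j$ of *learning rounds*, which use only the cost feedback. Sections 3.1 and 3.2 describe the two kinds of rounds, and Section 3.3 establishes safety. The proofs are in Appendix A.

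**Algorithm 1: Certify-or-Cut Descent (CCD).**

*Input:* $\eta,\mu>0$, $\alpha\in(0,\frac12]$ and $\delta\in(0,\alpha r]$.

Set $\mathcal Y^o_1=(1-\alpha)\mathcal X$ and $\Psi_1(x)=\|x\|^2/(2\eta\mu)$. For $j=1,2,\dots$, until $T$ rounds have been played:

1. Let $m_j$ and $A_j^2$, with $A_j\succeq0$, be the mean and covariance of the density $p_j\propto e^{-\Psi_j}$ on $\mathcal Y_j^o$.
2. Run Algorithm 2 on the $2d$ points $m_j\pm\frac14A_je_i$.
3. If it aborts, play the origin in all remaining rounds.
4. If it returns a cut $\mathcal H$, set $\mathcal Y^o_{j+1}=\mathcal Y^o_j\cap\mathcal H$ and $\Psi_{j+1}=\Psi_j$.
5. If it passes, set $\mathcal Y^o_{j+1}=\mathcal Y^o_j$ and $\theta=0$. While $\|\theta\|\le1/(16\sqrt d)$, use the next round $t$ as follows:
   - set $y_t=m_j-4A_j\theta$ and $x_t=(1-\alpha)y_t$;
   - play around $x_t$ and form $\hat\ell_t$ as in Section 3.1;
   - set $\theta\leftarrow\theta+A_j\hat\ell_t/\mu$.

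   Then set $\Psi_{j+1}(x)=\Psi_j(x)+\frac1\mu\sum_{t\in\mathcal L_j}\hat\ell_t^\top(x-y_t)$.

Let $J\le T$ be the last phase and $\mathcal L=\bigcup_j\mathcal L_j$. If the horizon interrupts the loop in step 5, the update uses the rounds played so far. If the last test is interrupted or aborts, we set $\mathcal Y^o_{J+1}=\mathcal Y^o_J$ and $\Psi_{J+1}=\Psi_J$.

### 3.1 Gradient Estimation

In a learning round, CCD draws $n=\lfloor k/2\rfloor$ independent uniform vectors $u_i\in\mathbb S$. It plays $x_t\pm\delta u_i$, together with $x_t$ if $k$ is odd, and sets
$$\hat\ell_t=\frac{d}{2\delta n}\sum_{i=1}^n\big(f_t(x_t+\delta u_i)-f_t(x_t-\delta u_i)\big)u_i.\tag{2}$$
When $k=d+1$ and the costs are smooth, it may instead play $x_t,x_t+\delta e_1,\dots,x_t+\delta e_d$ and set
$$\hat\ell_t=\frac1\delta\sum_{i=1}^d\big(f_t(x_t+\delta e_i)-f_t(x_t)\big)e_i.\tag{3}$$

**Proposition 1 (Gradient estimators).** *Suppose that $x_t+\delta\mathbb B\subseteq\mathcal X$.*

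*(a) Against an adaptive adversary, the estimator (2) satisfies $\|\hat\ell_t\|\le dG$ and $\mathbb E_t\|\hat\ell_t\|^2\le(1+6d/k)G^2$. Its mean $\ell_t=\mathbb E_t\hat\ell_t$ satisfies $\|\ell_t\|\le G$ and*
$$f_t(x_t)-f_t(x)\le\ell_t^\top(x_t-x)+G\delta\qquad\text{for all }x\in\mathcal X.$$

*(b) If $f_t$ is $L$-smooth, the estimator (3) satisfies $\|\hat\ell_t-\nabla f_t(x_t)\|\le\frac12\sqrt dL\delta$.*

### 3.2 Optimistic and Pessimistic Action Sets

The optimistic set $\mathcal Y_j^o$ is an outer approximation of $(1-\alpha)\mathcal Y$. The pessimistic set is the ellipsoid
$$\mathcal Y_j^p=m_j+\frac1{4\sqrt d}A_j\mathbb B,$$
which lies in the convex hull of the tested points. The test walks from the origin towards each of these points. If a walk stalls, it is near the boundary of the constraint, and an approximate subgradient there gives a cut. The parameters are
$$N=\Big\lceil2\chi\log\frac4\alpha\Big\rceil,\quad\beta=\frac{\alpha}{16\chi},\quad b=\frac{\beta r}{2\sqrt d},\quad h=\frac{\alpha b}{4d\chi T^2},\quad Q=\Big\lceil\frac{2d}k\Big\rceil(N+2).$$

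**Algorithm 2: Safe test.**

*Input:* $2d$ points of $\mathcal X$. The walks are run $k$ at a time, and spare actions are set to the origin.

1. For each input $v$, set $\lambda_0=0$. For $i=0,\dots,N-1$, play $\lambda_iv$ and set
$$\lambda_{i+1}=\min\{1,\ \lambda_i-g(\lambda_iv)/(HD)\}.$$
2. If $\lambda_N=1$ for every input, *pass*.
3. Otherwise pick $v$ with $\lambda_N<1$, and draw $z$ uniformly from $(1-\beta)\lambda_Nv+[-b,b]^d$. Play $z$ and all points $z\pm he_i$, and set $s_i^\pm=\pm\big(g(z\pm he_i)-g(z)\big)/h$.
4. If $\|s^+-s^-\|\le\alpha\epsilon/(4D)$, return the *cut* $\mathcal H=\{x:(s^+)^\top(x-v)\le0\}$. Otherwise *abort*.

**Proposition 2 (Safe test).** *Algorithm 2 takes at most $Q$ rounds and plays only points of $\mathcal Y$. Moreover:*

*(a) If it passes, all its inputs are in $\mathcal Y$.*

*(b) If it returns a cut, then $s^+\ne0$ and $(1-\alpha)\mathcal Y\subseteq\mathcal H$.*

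*(c) It aborts with probability at most $T^{-2}$. If $g$ is $L$-smooth and $H\ge LD$, it never aborts.*

### 3.3 Validity and Safety Guarantee

The next two statements hold for every outcome of the random draws.

**Proposition 3 (Validity).** *We have $(1-\alpha)\mathcal Y\subseteq\mathcal Y_j^o$ for all $j\le J+1$. In every phase, $A_j$ is invertible and the tested points lie in $\mathcal X$. If the test passes, then $\mathcal Y_j^p\subseteq\mathcal Y$.*

**Proposition 4 (Safety).** *Every point played by CCD lies in $\mathcal Y$.*

## 4 Regret Analysis

Our main theorem confines the effect of the unknown constraint to the additive quantity
$$\Gamma=260\,d^2Q\log(\chi/\alpha)+7\alpha T.$$
For $\alpha=1/T$, we have $\Gamma=\mathcal O(\chi d^2\lceil d/k\rceil\log^2(\chi T))$. The full proof is in Appendix B.

**Theorem 1.** *Run CCD with $\mu=256\,dQDG$ and $\eta=D/(2\nu\sqrt T)$, where $\nu$ is given below. Then every played point is feasible, and the following hold.*

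*(a) Let $k\ge2$. Use (2) with $\delta=\alpha r$ and $\nu=G\sqrt{1+6d/k}$. Against any adaptive adversary,*
$$\mathbb E R_T\le3DG\sqrt{(1+6d/k)\,T}+DG\,\Gamma.$$

*(b) Let $k=d+1$, let $g$ and all $f_t$ be $L$-smooth, and let $H\ge LD$. Use (3) with $\delta=\alpha\min\{r,2G/(\sqrt dL)\}$ and $\nu=(1+\alpha)G$. Against any fully adaptive adversary, surely,*
$$R_T\le2DG\sqrt T+DG\,\Gamma.$$

Part (b) covers the setting of MP-ROGD, whose bound is $2DG\sqrt{d(d/4+\kappa-1)T}+1$. Here $\kappa$ is the ratio of the smoothness and strong convexity constants of $g$. A sharper estimate of the norm of (3) would remove $d$ from that bound, but would leave a factor $\sqrt\kappa$.

The additive term does not worsen the order in $d$ and $T$ at short horizons. For $k=d+1$, fixed $\chi$ and $T\ge2d^2$, the choice $\alpha=d^2/T$ gives $\Gamma=\mathcal O(d^2\log^2(T/d^2))=\mathcal O(d\sqrt T)$. For smaller $T$, the trivial bound $DGT$ is already $\mathcal O(DGd\sqrt T)$.

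**Proof sketch.** Up to small errors, there is a point $\bar x$ near $x_*$ such that
$$R_T\lesssim\underbrace{JQDG}_{\text{Term I}}+\underbrace{\sum_{t\in\mathcal L}\hat\ell_t^\top(y_t-\bar x)}_{\text{Term II}}+\underbrace{\sum_{t\in\mathcal L}(\ell_t-\hat\ell_t)^\top(y_t-\bar x)}_{\text{Term III}}.$$
Term I is the cost of testing, and Term III is the estimation error. We do not bound the number of phases. Instead, we show that Term II is at most the usual gradient descent bound, plus a polylogarithmic term, *minus* $(J-1)QDG$. This cancels the cost of all tests but one.

### 4.1 Supporting Lemmas

Define the potential $Z_j=\int_{\mathcal Y_j^o}e^{-\Psi_j(x)}\,dx$. The first lemma shows that every completed phase contributes a fixed decrease to $\log Z_j$. A cut does so by removing mass. A learning phase does so because, to first order, $y_t$ moves four times as far as the mean of the updated density.

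**Lemma 1.** *If $\mu\ge256\,dDG$ and $\|\hat\ell_t\|\le2dG$ for all $t\in\mathcal L$, then for every $j\le J$,*
$$\log\frac{Z_{j+1}}{Z_j}\le\frac{2\eta}\mu\sum_{t\in\mathcal L_j}\|\hat\ell_t\|^2-\frac{\mathbf 1\{j<J\}}{256\,d}.$$

The second lemma relates the potential to the comparator. It uses only Proposition 3 and $\Psi_1\ge0$, so it also applies in Section 5.

**Lemma 2.** *Let $\mathcal S=(1-\alpha)\big((1-\alpha)x_*+\alpha\mathcal X/\chi\big)$. Then $\mathcal S\subseteq(1-\alpha)\mathcal Y$ and $\mathcal S\subseteq(1-2\alpha)x_*+2\alpha\mathcal X$, and*
$$-\frac1{\operatorname{vol}\mathcal S}\int_{\mathcal S}\Psi_{J+1}(x)\,dx\le\log\frac{Z_{J+1}}{Z_1}+d\log\frac\chi\alpha.$$

### 4.2 Lower Bounds

The following theorem is proved in Appendix C. Part (a) is a version of the lower bound of Duchi et al. (2015) for gradients that are bounded surely, as Assumption 1 requires.

**Theorem 2.** *Let $\mathcal X=\frac D2\mathbb B$ and $k'=\min(k,d)$.*

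*(a) Let $T\ge d/k'$. For every algorithm, even one that is told that $\mathcal Y=\mathcal X$, some oblivious sequence of linear costs gives $\mathbb ER_T\ge\frac1{51}DG\sqrt{dT/k'}$.*

*(b) Let $\chi\ge2$ and $r=D/\chi$. Every algorithm that is almost surely safe under Assumptions 1–4 has $R_T\ge\frac14DG\min(T,\lfloor\chi/4\rfloor)$ almost surely on some instance.*

Thus, for every $k\ge2$ and all sufficiently large $T$, the minimax regret of safe OCO is of order $DG\sqrt{dT/\min(k,d)}$.

## 5 One-Point Feedback

For $k=1$, the exploration radius cannot be taken small, so the curvature of the costs contributes to the regret. We estimate this curvature and add it to $\Psi_j$, where it lowers the potential by more than it costs.

**Algorithm 3: One-point CCD.**

Set $\alpha=1/T$, $\sigma=1/(32\sqrt d)$ and $\mu=2^{20}(d^2\sqrt T+dQ)$. Run Algorithm 1 with $\Psi_1=0$ and with step 5 replaced as follows.

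If the test passes, set $\mathcal Y^o_{j+1}=\mathcal Y^o_j$, $\theta=0\in\mathbb R^d$ and $M=0\in\mathbb R^{d\times d}$. While $\|\theta\|\le\sigma/8$ and $\|M\|_F\le1/48$, use the next round $t$ as follows:

1. Toss a fair coin. Draw $u_t$ uniformly from $\mathbb S$ on heads and from $\mathbb B$ on tails.
2. Set $c_t=-8\theta$ and play $x_t=m_j+A_j(c_t+\sigma u_t)$.
3. Set
$$(\hat\ell_t,\hat B_t)=\frac{2f_t(x_t)}\sigma\cdot\begin{cases}(d\,u_t,\ d\,u_tu_t^\top)&\text{on heads},\\(0,\ -I)&\text{on tails}.\end{cases}$$
4. Set $\theta\leftarrow\theta+\hat\ell_t/\mu$ and $M\leftarrow M+\hat B_t/\mu$.

After the loop, let $\gamma_j=640\,d\sqrt{|\mathcal L_j|}/\mu$ and $V_j=\Psi_j-\min_{\mathcal Y_j^o}\Psi_j$. Writing $w=A_j^{-1}(x-m_j)$, set
$$\Psi_{j+1}(x)=\Psi_j(x)+\frac1\mu\sum_{t\in\mathcal L_j}\hat\ell_t^\top(w-c_t)+\|Mw\|-4\sigma\operatorname{tr}M-\gamma_j\big(V_j(x)+2d\big).\tag{4}$$

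The last term of (4) covers the estimation error in $\|Mw\|$. Subtracting a multiple of $\|w\|$ would also cover it, but could destroy convexity. The term we use only multiplies $\Psi_j$ by $1-\gamma_j$ and adds a constant.

**Theorem 3.** *Let $k=1$, let the adversary be oblivious, and let $|f_t|\le1$ on $\mathcal X$. Then every point played by Algorithm 3 is feasible, and*
$$\mathbb ER_T\le\mu d\log(e\chi T)+6=\mathcal O\big(d^3(\sqrt T+\chi\log T)\log(\chi T)\big).$$

### 5.1 Supporting Lemmas

The proof, given in Appendix D, uses three lemmas. The first turns the local estimates into a lower bound on the cost over all of $\mathcal X$.

**Lemma 3.** *Let $t\in\mathcal L_j$, $\ell_t=\mathbb E_t\hat\ell_t$ and $B_t=\mathbb E_t\hat B_t$. For all $v\in\mathbb B$ and $x=m_j+A_jw\in\mathcal X$,*
$$f_t(x)-\mathbb E_tf_t(x_t)\ge\ell_t^\top(w-c_t)+v^\top B_tw-4\sigma\operatorname{tr}B_t.$$

The second shows that $-\mu\Psi_{J+1}$ dominates the regret of the learning rounds in expectation.

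**Lemma 4.** *For every fixed $x\in(1-\alpha)\mathcal Y$,*
$$\mathbb E\sum_{t\in\mathcal L}\big(f_t(x_t)-f_t(x)\big)\le-\mu\,\mathbb E\Psi_{J+1}(x).$$

The third shows that the potential again pays for the tests.

**Lemma 5.** *Surely, $\log(Z_{J+1}/Z_1)\le d-2QJ/\mu$.*

## 6 Conclusion

We have shown that safe OCO with exact zero-order feedback needs neither $d+1$ points nor a smooth or strongly convex constraint. With two or more points, the optimal rate for known constraints is attained up to an additive term that is polylogarithmic in $T$. With one point, the regret still grows as $\sqrt T$ up to logarithms.

Several questions remain. We do not know the best power of $d$ in the additive term. Our one-point bound has $d^3$ where $d^{3/2}$ is possible for known constraints. Our algorithms use exact moments of log-concave densities, and we have not analyzed an implementation based on sampling. Finally, the test relies on noiseless constraint values.

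## Appendix A: Proofs from Section 3

The appendices use four standard facts.

**(F1)** If $W$ is isotropic and log-concave and $u\in\mathbb S$, then $Y=u^\top W$ has density at most $1$. Also $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>a)\le e^{1-a}$ for $a\ge0$ (Lovász and Vempala, 2007, Section 5).

**(F2)** A Gaussian with covariance $aI$, conditioned on a convex set with nonempty interior, has covariance at most $aI$ (Brascamp and Lieb, 1976).

**(F3)** If $U$ and $S$ are uniform on $\mathbb B$ and $\mathbb S$, and $F:\mathbb B\to\mathbb R$ is Lipschitz, then $\mathbb E\nabla F(U)=d\,\mathbb E[F(S)S]$. This is the divergence theorem.

**(F4)** If $d\ge2$ and $F$ is $G$-Lipschitz, then $\operatorname{Var}F(S)\le G^2/(d-1)$. This is the Poincaré inequality on the sphere.

**Lemma 6.** *Let $W$ be isotropic and log-concave.*

*(a) A closed halfspace whose boundary meets $\frac14\mathbb B$ has probability at most $9/10$. In particular, the support of $W$ contains $\frac14\mathbb B$.*

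*(b) If $\|\theta\|\le1/7$, then $\log\mathbb Ee^{\theta^\top W}\le\|\theta\|^2$.*

*Proof.* Let $Y$ be as in (F1). Then $\mathbb P(Y>\frac14)\ge\frac1e-\frac14>\frac1{10}$, which gives the first claim. A point of $\frac14\mathbb B$ outside the closed convex support would lie on the boundary of a halfspace of probability one, so there is no such point.

For (b), integrating the tail bound gives $\mathbb E|Y|^n\le e\,n!$. Hence, for $0\le\lambda\le1/7$,
$$\mathbb Ee^{\lambda Y}\le1+\frac{\lambda^2}2+\frac{e\lambda^3}{1-\lambda}\le1+\Big(\frac12+\frac e6\Big)\lambda^2\le e^{\lambda^2}.\qquad\blacksquare$$

### A.1 Proof of Proposition 1

(a) By (F3), $\ell_t=\mathbb E\nabla f_t(x_t+\delta U)$, so $\|\ell_t\|\le G$. Convexity and Jensen's inequality give
$$f_t(x)\ge\mathbb E\big[f_t(x_t+\delta U)+\nabla f_t(x_t+\delta U)^\top(x-x_t-\delta U)\big]\ge f_t(x_t)+\ell_t^\top(x-x_t)-G\delta.$$

The function $F(u)=(f_t(x_t+\delta u)-f_t(x_t-\delta u))/(2\delta)$ is odd and $G$-Lipschitz, with $|F|\le G$ on $\mathbb S$. Thus $\|\hat\ell_t\|\le dG$. Also $\mathbb EF(S)^2\le2G^2/d$, by (F4) if $d\ge2$ and directly if $d=1$. The estimator averages $n\ge k/3$ independent copies of $dF(S)S$, so
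$$\mathbb E_t\|\hat\ell_t\|^2\le\|\ell_t\|^2+2dG^2/n\le(1+6d/k)G^2.$$

(b) By convexity and smoothness, each coordinate of $\hat\ell_t-\nabla f_t(x_t)$ lies in $[0,L\delta/2]$. $\blacksquare$

### A.2 Proof of Proposition 2

Step 1 takes $\lceil2d/k\rceil N$ rounds and step 3 takes at most $2\lceil2d/k\rceil$, so the total is at most $Q$.

If $g(\lambda_iv)\le0$, then $\lambda_i\le\lambda_{i+1}\le1$ and
$$g(\lambda_{i+1}v)\le g(\lambda_iv)+HD(\lambda_{i+1}-\lambda_i)\le0.$$
By induction, $\lambda_iv\in\mathcal Y$ for all $i\le N$, which proves (a). Write $v'=\lambda_Nv$. The points of step 3 are within $\sqrt d\,b+h\le\beta r$ of $(1-\beta)v'$, so they are feasible by (1).

(b) Let $a=\alpha/4$. We first show that $\lambda_N<1$ implies $g(v')\ge-a\epsilon$. Suppose not, and put $q_i=1-(1-a)\lambda_i/\lambda_N$, noting that $\lambda_N>0$. Convexity on the segment $[0,v']$ gives $-g(\lambda_iv)\ge\epsilon q_i$. No step of the walk was clipped, so $\lambda_{i+1}-\lambda_i\ge q_i/\chi$, and therefore $q_{i+1}\le(1-(1-a)/\chi)q_i$. This yields the contradiction
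$$a=q_N\le e^{-(1-a)N/\chi}\le a^{2(1-a)}<a.$$

The point $z$ is interior to $\mathcal X$, so $g$ has a subgradient $\xi$ there with $\|\xi\|\le H$. Convexity gives $s_i^-\le\xi_i\le s_i^+$. When a cut is returned, it follows that $\|s^+-\xi\|\le\alpha\epsilon/(4D)$. Moreover $\|z-v'\|\le2\beta D$, so $2H\|z-v'\|\le\alpha\epsilon/4$. For $x\in(1-\alpha)\mathcal Y$, (1) now gives
$$\begin{aligned}-\alpha\epsilon\ge g(x)&\ge g(z)+\xi^\top(x-z)\\&\ge g(v')+\xi^\top(x-v')-2H\|z-v'\|\\&\ge(s^+)^\top(x-v')-\tfrac34\alpha\epsilon.\end{aligned}$$
Hence $(s^+)^\top x<(s^+)^\top v'$. Taking $x=0$ shows that $(s^+)^\top v'>0$. Therefore $s^+\ne0$ and $(s^+)^\top v'\le(s^+)^\top v$, which proves (b).

(c) Fix all coordinates of $z$ except the $i$th, and let $u\in[-b,b]$ be its offset from the center of the cube. Then $s_i^+=\varphi(u)$ and $s_i^-=\varphi(u-h)$ for a function $\varphi$ with $|\varphi|\le H$. Averaging over $u$,
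$$\mathbb E[s_i^+-s_i^-]=\frac1{2b}\Big(\int_{b-h}^b\varphi-\int_{-b-h}^{-b}\varphi\Big)\le\frac{Hh}b.$$
These differences are nonnegative, so $\mathbb E\|s^+-s^-\|\le dHh/b$. By Markov's inequality, the abort probability is at most $4d\chi h/(\alpha b)=T^{-2}$.

In the smooth case, $s_i^+-s_i^-\le Lh$. Hence $\|s^+-s^-\|\le\sqrt dLh\le\alpha LD/(4\chi)\le\alpha\epsilon/(4D)$. $\blacksquare$

### A.3 Proof of Proposition 3

We use induction on $j$, starting from $(1-\alpha)\mathcal Y\subseteq\mathcal Y_1^o$. If $(1-\alpha)\mathcal Y\subseteq\mathcal Y_j^o$, then $\mathcal Y_j^o$ is a compact convex set with nonempty interior. Since $\Psi_j$ is convex and continuous, $p_j$ is log-concave and $A_j$ is invertible.

For $X\sim p_j$, the vector $W_j=A_j^{-1}(X-m_j)$ is isotropic and log-concave. By Lemma 6(a), the tested points lie in $\mathcal Y_j^o\subseteq\mathcal X$. Proposition 2(b) then gives $(1-\alpha)\mathcal Y\subseteq\mathcal Y^o_{j+1}$.

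If the test passes, $\mathcal Y$ contains the convex hull $\{m_j+A_jw:\|w\|_1\le\frac14\}$ of the tested points. This hull contains $\mathcal Y_j^p$. $\blacksquare$

### A.4 Proof of Proposition 4

Test rounds are safe by Propositions 2 and 3, and the origin is feasible. In a learning round, $\|4\theta\|\le1/(4\sqrt d)$, so $y_t\in\mathcal Y_j^p\subseteq\mathcal Y$. The played points lie in $(1-\alpha)y_t+\alpha r\mathbb B$, which is contained in $\mathcal Y$ by (1). $\blacksquare$

## Appendix B: Proof of Theorem 1

### B.1 Supporting Lemmas

*Proof of Lemma 1.* If phase $j$ ends with a cut, the boundary of the cut passes through a tested point. Lemma 6(a) gives $\log(Z_{j+1}/Z_j)\le\log\frac9{10}\le-\frac1{10}$. If the test aborts or is interrupted, then $j=J$ and $Z_{j+1}=Z_j$.

Otherwise, let $a_t=A_j\hat\ell_t/\mu$. Let $\theta_t$ be the value of $\theta$ before round $t$, and let $\theta$ denote its final value. Sums below run over $\mathcal L_j$. Expanding the square gives
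$$2\sum a_t^\top\theta_t=\|\theta\|^2-\sum\|a_t\|^2.\tag{5}$$
At $x=m_j+A_jw$, we therefore have
$$\Psi_{j+1}(x)-\Psi_j(x)=\sum a_t^\top(w+4\theta_t)=\theta^\top w+2\|\theta\|^2-2\sum\|a_t\|^2.$$
Since $A_j\preceq DI$, we have $\|a_t\|\le\frac1{128}$, and so $\|\theta\|\le\frac1{16}+\frac1{128}<\frac17$. Lemma 6(b) gives
$$\log\frac{Z_{j+1}}{Z_j}=\log\mathbb Ee^{-\theta^\top W_j}-2\|\theta\|^2+2\sum\|a_t\|^2\le-\|\theta\|^2+2\sum\|a_t\|^2,$$
where the expectation is over $W_j$ alone.

The density $p_j$ is a Gaussian with covariance $\eta\mu I$ conditioned on $\mathcal Y_j^o$. By (F2), $\|a_t\|^2\le\eta\|\hat\ell_t\|^2/\mu$. Finally, if $j<J$, the loop ended because $\|\theta\|^2>1/(256d)$. $\blacksquare$

*Proof of Lemma 2.* The first inclusion follows from (1). Each point of $\mathcal S$ is a convex combination of $x_*$, the origin and a point of $\mathcal X$, with weight $(1-\alpha)^2\ge1-2\alpha$ on $x_*$. This gives the second inclusion.

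By Proposition 3, $\mathcal S\subseteq\mathcal Y^o_{J+1}$. Jensen's inequality then gives
$$\log Z_{J+1}\ge\log\operatorname{vol}\mathcal S-\frac1{\operatorname{vol}\mathcal S}\int_{\mathcal S}\Psi_{J+1}.$$
Since $\Psi_1\ge0$, we also have $\operatorname{vol}\mathcal S=(\alpha/\chi)^d\operatorname{vol}\mathcal Y_1^o\ge(\alpha/\chi)^dZ_1$. $\blacksquare$

### B.2 Proof of Theorem 1

Feasibility is Proposition 4. Let $\bar x$ be the centroid of $\mathcal S$, so that $\|\bar x-x_*\|\le2\alpha D$. In both parts of the theorem, Proposition 1 gives $\|\hat\ell_t\|\le2dG$. By construction,
$$\mu\Psi_{J+1}(x)=\frac{\|x\|^2}{2\eta}+\sum_{t\in\mathcal L}\hat\ell_t^\top(x-y_t).$$
Sum Lemma 1 over the phases, apply Lemma 2, and use $\mu/(256d)=QDG$. This gives
$$\sum_{t\in\mathcal L}\hat\ell_t^\top(y_t-\bar x)\le\frac{D^2}{2\eta}+2\eta\sum_{t\in\mathcal L}\|\hat\ell_t\|^2+\mu d\log\frac\chi\alpha-(J-1)QDG.\tag{6}$$

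Let $\ell_t=\mathbb E_t\hat\ell_t$ in part (a), and $\ell_t=\nabla f_t(x_t)$ in part (b). The points played in a learning round are within $\delta\le\alpha D/2$ of $x_t$, and $\|x_t-y_t\|\le\alpha D$. The regret of such a round is therefore at most
$$\ell_t^\top(x_t-x_*)+2G\delta\le\ell_t^\top(y_t-\bar x)+4\alpha DG.$$
Every other round has regret at most $DG$, and there are at most $JQ$ test rounds. With $\zeta_t=\mathbf 1\{t\in\mathcal L\}(\ell_t-\hat\ell_t)$, inequality (6) gives, surely,
$$\begin{aligned}R_T\le{}&\frac{D^2}{2\eta}+2\eta\sum_{t\in\mathcal L}\|\hat\ell_t\|^2+\sum_{t\in\mathcal L}\zeta_t^\top(y_t-\bar x)\\&+DG\Big(256d^2Q\log\frac\chi\alpha+Q+4\alpha T+T\,\mathbf 1\{\text{abort}\}\Big).\end{aligned}\tag{7}$$

(a) The event $\{t\in\mathcal L\}$, the point $y_t$ and the cost $f_t$ are determined before the draws of round $t$. By Proposition 1, the first two terms of (7) have total expectation at most $D^2/(2\eta)+2\eta\nu^2T=2D\nu\sqrt T$.

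The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le\nu^2$. Hence $\mathbb E\sum\zeta_t^\top y_t=0$. Although $\bar x$ is random, we also have
$$\mathbb E\Big|\sum\zeta_t^\top\bar x\Big|\le D\,\mathbb E\Big\|\sum\zeta_t\Big\|\le D\nu\sqrt T.$$
By Proposition 2(c), an abort has probability at most $1/T$. The claim follows because $Q+1\le4d^2Q\log(\chi/\alpha)$.

(b) There is no abort. Proposition 1(b) gives $\|\zeta_t\|\le\alpha G$ and $\|\hat\ell_t\|\le\nu$. The first line of (7) is therefore at most
$$2D\nu\sqrt T+\alpha DGT\le2DG\sqrt T+3\alpha DGT,$$
and the claim follows. $\blacksquare$

## Appendix C: Proof of Theorem 2

(a) We use a score-function argument of Cramér–Rao type. Take $g\equiv-\epsilon$ and $R=D/2$. We draw the costs at random before play, so it suffices to consider a deterministic player.

Let $\xi_1,\dots,\xi_T$ be independent with the $C^1$ density $q(u)\propto\max(0,1-\|u\|^2)^{d+1}$. Its score is
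$$s(u)=-\nabla\log q(u)=\frac{2(d+1)u}{1-\|u\|^2}.$$
Since $\|\xi_t\|^2$ has the $\mathrm{Beta}(d/2,d+2)$ law, $\mathbb E\|s(\xi_t)\|^2=(d+1)(3d+2)\le10d^2$.

For $\vartheta\in\mathbb B$, define the $G$-Lipschitz costs $f_t(x)=\frac G2(\vartheta+\xi_t)^\top x$. Let $\hat x$ be the average of all $kT$ actions, and let $\psi(\vartheta)=\mathbb E_\vartheta\hat x$. Differentiating the joint density of the vectors $\vartheta+\xi_t$ shows that $\psi$ is $C^1$, with
$$\operatorname{div}\psi(\vartheta)=\mathbb E_\vartheta\Big[\hat x^\top\sum_ts(\xi_t)\Big].$$

Let $P_t$ be the orthogonal projector onto the span of the actions of round $t$. For fixed $\vartheta$, it depends only on $\xi_1,\dots,\xi_{t-1}$, and its rank is at most $k'$. Replacing $\xi_t$ by its reflection $(2P_t-I)\xi_t$ preserves the joint law and every observation, and hence preserves $\hat x$. It follows that
$$\mathbb E_\vartheta[\hat x^\top s(\xi_t)]=\mathbb E_\vartheta[\hat x^\top P_ts(\xi_t)].$$
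By rotational symmetry, the vectors $P_ts(\xi_t)$ are martingale differences with second moment at most $10dk'$. The Cauchy–Schwarz inequality gives $|\operatorname{div}\psi|\le R\sqrt{10dk'T}$.

Now draw $\vartheta$ uniformly from $\tau\mathbb S$, where $\tau=\frac12\sqrt{d/(10k'T)}\le1$. By the divergence theorem, $\mathbb E[\vartheta^\top\psi(\vartheta)]$ equals $\tau^2/d$ times the average of $\operatorname{div}\psi$ over $\tau\mathbb B$. It is therefore at least $-R\tau/2$.

Each $\xi_t$ is centered and independent of the actions of round $t$. Hence the player's expected cost is $\frac{GT}2\mathbb E[\vartheta^\top\psi(\vartheta)]\ge-GRT\tau/4$. The point $-R\vartheta/\tau$ has expected cost $-GRT\tau/2$. Therefore
$$\mathbb ER_T\ge\frac{GRT\tau}4=\frac{DG}{16\sqrt{10}}\sqrt{\frac{dT}{k'}}\ge\frac{DG}{51}\sqrt{\frac{dT}{k'}}.$$

(b) Take $g\equiv-\epsilon$ and $f_t(x)=-Ge_1^\top x$, and note that $Hr=\epsilon$. We claim that all actions of round $t$ satisfy $e_1^\top x\le tr$ almost surely.

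Suppose that this holds in all earlier rounds. The constraint
$$\tilde g(x)=-\epsilon+H\max\{0,\ e_1^\top x-(t-1)r\}$$
satisfies the assumptions and agrees with $g$ at all earlier actions. The actions of round $t$ thus have the same law under $g$ and $\tilde g$. Safety under $\tilde g$ proves the claim.

Each round $t\le\chi/4$ therefore has regret at least $G(D/2-tr)\ge DG/4$, and every round has nonnegative regret. $\blacksquare$

## Appendix D: Proof of Theorem 3

The choice of $\mu$ gives $\gamma_j\le1/6$. By (4), each $\Psi_j$ is then convex and continuous, so Proposition 3 and Lemma 2 hold with the same proofs. In a learning round, $\|c_t\|\le\sigma$, and hence $x_t\in m_j+2\sigma A_j\mathbb B\subseteq\mathcal Y_j^p$. Together with Proposition 2, this proves feasibility.

### D.1 Supporting Lemmas

We need three more properties of log-concave laws.

**Lemma 7.** *Let $W$ be isotropic with density $p_0e^{-V}$ on a compact convex set $K$, where $V$ is convex and continuous and $\min_KV=0$. Then:*

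*(a) $\mathbb E\|MW\|\ge\frac14\|M\|_F$ for every matrix $M$.*

*(b) $\mathbb Ee^{\gamma V(W)}\le(1-\gamma)^{-d}$ for $0\le\gamma<1$.*

*(c) $\|w\|\le7(V(w)+2d)$ for all $w\in K$.*

*Proof.* (a) The density bound in (F1) gives $\mathbb E|u^\top W|\ge\|u\|/4$ for every $u$. Apply this to the rows $M_i$ of $M$, and use Jensen's inequality in the form $\mathbb E\|MW\|\ge\big(\sum_i(\mathbb E|M_iW|)^2\big)^{1/2}$.

(b) Let $V(w_0)=0$. Convexity gives $V(\gamma w_0+(1-\gamma)w)\le(1-\gamma)V(w)$. A change of variables then gives $\int_Ke^{-(1-\gamma)V}\le(1-\gamma)^{-d}\int_Ke^{-V}$.

(c) Let $w\ne0$ and $\theta=w/(7\|w\|)$. For $z\in K$, we have $V(\frac{w+z}2)\le\frac12V(w)+V(z)$. Restricting the expectation to the set $(w+K)/2$ gives
$$e^{1/49}\ge\mathbb Ee^{\theta^\top W}\ge2^{-d}e^{(\theta^\top w-V(w))/2}\,\mathbb Ee^{\theta^\top W/2}\ge2^{-d}e^{(\theta^\top w-V(w))/2}.$$
The outer inequalities are Lemma 6(b) and Jensen's inequality. Hence $\|w\|/7\le V(w)+2d\log2+\frac2{49}\le V(w)+2d$. $\blacksquare$

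*Proof of Lemma 3.* Write $\phi(w)=f_t(m_j+A_jw)$ and drop the index $t$ from $c_t$, $\ell_t$ and $B_t$. Let $U$ and $S$ be as in (F3), and put $\bar\phi=\mathbb E\phi(c+\sigma U)$. Applying (F3) to $\phi(c+\sigma u)$ and to $u_i\phi(c+\sigma u)$ gives
$$\ell=\mathbb E\nabla\phi(c+\sigma U),\qquad B=\frac{d\,\mathbb E[\phi(c+\sigma S)SS^\top]-\bar\phi I}\sigma=\mathbb E\big[U\nabla\phi(c+\sigma U)^\top\big].$$
The first expression for $B$ shows that it is symmetric. Taking its trace gives
$$\mathbb E_tf_t(x_t)=\bar\phi+\frac\sigma{2d}\operatorname{tr}B.\tag{8}$$

For a unit vector $u$, the reflection $U'=U-2(u^\top U)u$ has the same law as $U$. By monotonicity of the gradient,
$$u^\top Bu=\tfrac14\mathbb E\big[(U-U')^\top\big(\nabla\phi(c+\sigma U)-\nabla\phi(c+\sigma U')\big)\big]\ge0.$$
Thus $B\succeq0$, and $\|Bc\|\le\sigma\operatorname{tr}B$.

The gap at $c$ between $\phi$ and its tangent plane at $c+\sigma U$ is
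$$\omega(U)=\phi(c)-\phi(c+\sigma U)+\sigma U^\top\nabla\phi(c+\sigma U)\ge0.$$
Its mean is $\mathbb E\omega(U)=\phi(c)-\bar\phi+\sigma\operatorname{tr}B$. Since $\phi(c)\le\bar\phi$ by Jensen's inequality,
$$\phi(c)-2\mathbb E\omega(U)\ge\bar\phi-2\sigma\operatorname{tr}B.$$

The tangent inequality at $c+\sigma U$ reads
$$\phi(w)\ge\phi(c)-\omega(U)+\nabla\phi(c+\sigma U)^\top(w-c).$$
Multiply it by $1+v^\top U$, which lies in $[0,2]$ and has mean one, and take expectations:
$$\begin{aligned}\phi(w)&\ge\phi(c)-2\mathbb E\omega(U)+\ell^\top(w-c)+v^\top B(w-c)\\&\ge\bar\phi+\ell^\top(w-c)+v^\top Bw-3\sigma\operatorname{tr}B.\end{aligned}$$
Subtracting (8) completes the proof. $\blacksquare$

*Proof of Lemma 4.* We first check integrability. If $|\Psi_j|\le C_j$ on $\mathcal X$, then $p_j\ge e^{-2C_j}/\operatorname{vol}\mathcal X$ on $\frac r2\mathbb B$. This bounds $A_j^{-1}$, and hence $|\Psi_{j+1}|$, by deterministic constants. Since $J\le T$, all variables below are bounded.

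Condition on the history just before the first learning round of phase $j$. Then $w=A_j^{-1}(x-m_j)$ and $V_j(x)$ are fixed, and $n_j=|\mathcal L_j|\ge1$ is a bounded stopping time. Sum Lemma 3 over $\mathcal L_j$ and maximize over $v$ to get
$$\sum\big(f_t(x)-\mathbb E_tf_t(x_t)\big)\ge\sum\ell_t^\top(w-c_t)+\Big\|\sum B_tw\Big\|-4\sigma\sum\operatorname{tr}B_t.\tag{9}$$

Let $X_n$ be the sum of the first $n$ martingale differences $(\hat B_t-B_t)w$ of the phase. Then $\|\sum B_tw\|\ge\mu\|Mw\|-\|X_{n_j}\|$. The differences have conditional second moment at most
$$\mathbb E_t\|\hat B_tw\|^2\le\frac{2(d+1)}{\sigma^2}\|w\|^2\le\rho^2,\qquad\rho:=64d\|w\|.$$
Because the weights $n^{-1/2}$ decrease,
$$\mathbb E\frac{\|X_{n_j}\|^2}{\sqrt{n_j}}\le\mathbb E\sum_{n=1}^{n_j}\frac{\|X_n\|^2-\|X_{n-1}\|^2}{\sqrt n}\le\rho^2\,\mathbb E\sum_{n=1}^{n_j}\frac1{\sqrt n}\le2\rho^2\,\mathbb E\sqrt{n_j}.$$
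Since $x\in\mathcal Y_j^o$, Lemma 7(c) applies to $w$. Together with the Cauchy–Schwarz inequality and $7\cdot64\sqrt2\le640$, it gives
$$\mathbb E\|X_{n_j}\|\le\sqrt2\,\rho\,\mathbb E\sqrt{n_j}\le\mu\,\mathbb E\big[\gamma_j(V_j(x)+2d)\big].$$

Now take expectations in (9). By optional stopping, we may replace $\mathbb E_tf_t(x_t)$, $\ell_t$ and $\operatorname{tr}B_t$ by $f_t(x_t)$, $\hat\ell_t$ and $\operatorname{tr}\hat B_t$. Comparing with (4),
$$\mathbb E\sum_{t\in\mathcal L_j}\big(f_t(x)-f_t(x_t)\big)\ge\mu\,\mathbb E\big[\Psi_{j+1}(x)-\Psi_j(x)\big].$$
Both sides vanish for a phase that has no learning rounds or does not occur. Remove the conditioning, sum over $j\le T$, and use $\Psi_1=0$. $\blacksquare$

*Proof of Lemma 5.* Let $\Delta=\sigma^2/64=2^{-16}/d$. Consider a phase whose test passes, and put $a_t=\hat\ell_t/\mu$. Both $\|\hat\ell_t\|$ and $\|\hat B_t\|_F$ are at most $64d^{3/2}$, so each increment of $\theta$ or $M$ has norm at most $2^{-14}$. The final values therefore satisfy $\|\theta\|\le1/21$ and $\|M\|_F\le1/24$.

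By (5), the sum in (4), including its factor $1/\mu$, equals $\theta^\top w+4\|\theta\|^2-4\sum\|a_t\|^2$. Also $4\sigma\operatorname{tr}M\le\frac18\|M\|_F$.

Write $W=W_j$ and $V(w)=V_j(m_j+A_jw)$. Lemmas 6(b), 7(a) and 7(b) give, respectively,
$$\begin{aligned}\tfrac13\log\mathbb Ee^{-3\theta^\top W}&\le3\|\theta\|^2,\\\tfrac13\log\mathbb Ee^{-3\|MW\|}&\le-\tfrac14\|M\|_F+\tfrac32\|M\|_F^2\le-\tfrac3{16}\|M\|_F,\\\tfrac13\log\mathbb Ee^{3\gamma_jV(W)}&\le-\tfrac d3\log(1-3\gamma_j)\le2d\gamma_j.\end{aligned}$$
The second line uses $e^{-a}\le1-a+a^2/2$ for $a\ge0$, and $\mathbb E\|MW\|^2=\|M\|_F^2$. Hölder's inequality with three equal exponents now yields
$$\log\frac{Z_{j+1}}{Z_j}\le-\|\theta\|^2-\frac1{16}\|M\|_F+4\sum\|a_t\|^2+4d\gamma_j.$$

If $j<J$, the stopping rule gives $\|\theta\|^2+\frac1{16}\|M\|_F\ge\Delta$. The remaining terms satisfy
$$4\sum\|a_t\|^2\le\frac{2^{14}d^3|\mathcal L_j|}{\mu^2},\qquad4d\gamma_j\le\frac\Delta2+\frac{8d^2\gamma_j^2}\Delta\le\frac\Delta2+\frac{2^{38}d^5|\mathcal L_j|}{\mu^2}.$$
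Hence
$$\log\frac{Z_{j+1}}{Z_j}\le-\Delta\,\mathbf 1\{j<J\}+\frac\Delta2+\frac{2^{39}d^5|\mathcal L_j|}{\mu^2}.$$
As in Lemma 1, this also holds when the test cuts, aborts or is interrupted. Summing over $j$ and using $\mu^2\ge2^{40}d^4T$,
$$\log\frac{Z_{J+1}}{Z_1}\le\Delta+\frac d2-\frac{J\Delta}2\le d-\frac{J\Delta}2.$$
Finally, $\mu\ge2^{20}dQ$ gives $\Delta/2\ge2Q/\mu$. $\blacksquare$

### D.2 Proof of Theorem 3

Feasibility was shown at the start of this appendix. Because the adversary is oblivious, $x_*$ and the set $\mathcal S$ of Lemma 2 are deterministic. For $x\in\mathcal S$, convexity and $|f_t|\le1$ give $f_t(x)\le f_t(x_*)+4\alpha$.

Average Lemma 4 over $x\in\mathcal S$, and then apply Lemmas 2 and 5:
$$\mathbb E\sum_{t\in\mathcal L}\big(f_t(x_t)-f_t(x_*)\big)\le4\alpha T+\mu d\Big(1+\log\frac\chi\alpha\Big)-2Q\,\mathbb EJ.$$
The test rounds add at most $2Q\,\mathbb EJ$ to the expected regret. The rounds after an abort add at most $2T\cdot T^{-1}=2$. With $\alpha=1/T$, the total is at most $\mu d\log(e\chi T)+6$.

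For $k=1$ we have $Q=\mathcal O(d\chi\log T)$, which gives the stated order. $\blacksquare$
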